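# When Best Order Score Search Finds the Causal Structure of a Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

Best order score search (BOSS) and its time series extension TS-BOSS learn a causal graph by greedily moving one variable at a time within a permutation. Their guarantees rest on a second phase that is usually skipped, and on static data the greedy phase can fail. We show that for time series the greedy phase suffices once permutations are compared by their number of lagged edges. If no variable's set of lagged parents is a union of those of other variables, every local optimum is the true graph and is reached in polynomially many moves, whatever the contemporaneous graph. This holds, for instance, if all variables are autocorrelated and no two drive each other at lag one. For sparse lag structures the condition is also necessary, however lagged and contemporaneous edges are weighted. Without any condition on the graph, errors are confined to a set of variables that can be read off the output. We also give a sufficient condition and a counterexample for unmodified TS-BOSS, and a finite-sample guarantee for a single trajectory that allows unit roots.

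## 1 Introduction

Causal discovery aims to recover the directed acyclic graph (DAG) that generated a set of observations. Score-based methods treat this as an optimization problem, which in large systems must be solved by local search. A consistent score ensures that the global optimum is right. It does not ensure that the search reaches it.

This gap is wide for one of the most accurate methods in use. BOSS (Andrews et al., 2023) repeatedly reinserts one variable at its best position in a permutation. Castillo Mansilla and Ninad (2026) extended it to time series as TS-BOSS and reported high accuracy, notably under strong autocorrelation. In both papers, correctness comes from an appended backward equivalence search (BES), which is correct from any Markovian starting graph and can take exponential time. In both, the experiments omit BES. The guarantee for TS-BOSS also assumes independent windows, although applications often provide a single trajectory.

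In this work we ask when the greedy phase alone finds the true graph. The answer lies in the lagged edges. We study **Lag-BOSS**, the first phase of TS-BOSS with the number of lagged edges as its objective, and prove the following.

- For every time series DAG, the errors at a local optimum are confined to variables whose lagged parents lie among those of a *redundant* variable (Theorem 3). If no variable is redundant, the search returns the true graph from every start in polynomial time, with no bound on degrees (Corollary 4). Autocorrelation makes redundancy rare (Proposition 5).
- For sparse lag structures, the search is correct for all contemporaneous graphs exactly when the lagged parent sets are union-free. No reweighting of lagged and contemporaneous edges covers more cases (Theorem 6).
- Unmodified TS-BOSS needs no second phase if, for example, every variable has a lagged parent of its own (Theorem 7). Adding four cross-lagged edges can create a local optimum with quadratically many false edges, on a graph where Lag-BOSS is exact (Proposition 9).
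- For linear Gaussian models, the positive results hold for a single trajectory, with no assumption of stability or mixing (Theorem 8).

Section 2 discusses related work, Section 3 sets up the problem and Section 4 gives the algorithm. Section 5 states the main results, Section 6 treats two examples and Section 7 concludes.

## 2 Related work

Greedy equivalence search owes its consistency to Meek's conjecture, proved by Chickering (2002). Raskutti and Uhler (2018) recast causal discovery as a search for the sparsest permutation. The greedy versions of Solus et al. (2021) and Lam et al. (2022) are consistent because they explore plateaus of equally sparse graphs, which can be exponentially large. BOSS and its successor FLOP (Wienöbst et al., 2025) use strictly improving moves.

The closest results on the moves of BOSS are by Chang and Kim (2025) and Chang and Taskin (2026). The former exclude strict local optima of a trace objective under weakly increasing error variances. The latter show that these moves emulate Chickering's edge reversals and deletions, which gives paths of non-decreasing score. Both allow ties, and a greedy search stops at a tie. Our results give a strict improvement in a single move. The proof of Theorem 7 also uses such an emulation.

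Building on Shiragur et al. (2024), Franquesa Monés et al. (2026) learn a DAG with a number of independence tests that is exponential only in the largest undirected clique of its equivalence class. Polynomial-time learnability of identifiable graphs is therefore not our claim. Our subject is the local optima of order search.

In the dynamic setting, it is well known that lagged parents help to orient contemporaneous edges (Peters et al., 2013; Runge, 2020). Reale et al. (2026) prove consistency from one stable Gaussian series for an exponential-time search over all orders. For larger systems they use BOSS moves, which their theory does not cover. Our objective is a time series analogue of the mechanism shift score of Perry et al. (2022), who study its global minimizers.

## 3 Time Series Causal Discovery

### 3.1 Preliminaries and Problem Setup

Let $\mathbf X_t=(X^1_t,\dots,X^m_t)$ follow a structural causal model with independent noises, time-invariant mechanisms, acyclic contemporaneous edges and known maximum lag $\tau\ge1$. Write $V$ for the $m$ variables at time $t$ and $Z$ for the $m\tau$ lagged variables. The time series DAG is determined by the DAG $\mathcal G$ on $Z\cup V$ formed by the edges into $V$.

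For $v\in V$, let $\mathrm{pa}(v)\subseteq V$ be its contemporaneous parents and $L(v)\subseteq Z$ its lagged parents. Put $\mathrm{Pa}(v)=\mathrm{pa}(v)\cup L(v)$ and $L(U)=\bigcup_{w\in U}L(w)$. For $S\subseteq V$, let $\mathrm{An}(S)$ be the set of ancestors of $S$ within $V$. Every variable counts as its own ancestor and descendant. We abbreviate $S\cup\{v\}$ to $S+v$. The lag-one copy of $v$ is $v^-$, and $v$ is *autocorrelated* if $v^-\in L(v)$.

**Definition 1 (Permutation-induced graph).** For $S\subseteq V\setminus\{v\}$, let $\mathrm{Pa}(v\mid S)$ be the set of $w\in S\cup Z$ that are d-connected to $v$ in $\mathcal G$ given $(S\cup Z)\setminus\{w\}$. Put $L(v\mid S)=\mathrm{Pa}(v\mid S)\cap Z$. For a permutation $\pi$ of $V$, let $\mathrm{Pre}(v)$ be the set of predecessors of $v$. The graph $\mathcal G^\pi$ gives each $v$ the parents $\mathrm{Pa}^\pi(v)=\mathrm{Pa}(v\mid \mathrm{Pre}(v))$, of which $L^\pi(v)$ are lagged.

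Adjacent vertices are never d-separated, so $\mathcal G^\pi$ contains every adjacency of $\mathcal G$. It equals $\mathcal G$ exactly when $\pi$ is a topological order.

**Assumption 1 (Faithfulness given the past).** For all $v$, $S$ and $w\in S\cup Z$, the variables $v$ and $w$ are dependent given $(S\cup Z)\setminus\{w\}$ if and only if $w\in \mathrm{Pa}(v\mid S)$.

This form is due to Reale et al. (2026) and follows from the usual Markov and faithfulness assumptions. Under it, $\mathcal G^\pi$ consists of the edges into $V$ of the permutation-induced window graph of Castillo Mansilla and Ninad (2026).

### 3.2 Redundant Variables

**Definition 2 (Redundancy).** A variable $s\in V$ is *redundant* if $L(s)=L(U)$ for some $U\subseteq V\setminus\{s\}$ that contains a child of $s$. The lag structure is *union-free* if $L(s)\ne L(U)$ for all $s$ and all nonempty $U\subseteq V\setminus\{s\}$.

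A union-free lag structure has no redundant variable, whatever the contemporaneous graph. For static data, $Z$ is empty and every variable with a child is redundant.

## 4 Lag-BOSS

### 4.1 Overview of TS-BOSS

An *insertion* removes one variable from a permutation and puts it back elsewhere. *Insertion search* applies strictly improving insertions until none is left. The first phase of TS-BOSS is an insertion search. It evaluates a permutation by selecting parents for each $v$ from $\mathrm{Pre}(v)\cup Z$ and scoring the resulting DAG with the Bayesian information criterion (BIC).

On static data, four variables suffice to trap insertion search on the number of edges. Take $a\to c\leftarrow b$ and $c\to d$. The permutation $(d,c,a,b)$ induces four edges. Only the two topological orders induce fewer, and neither is one insertion away.

### 4.2 Lag-BOSS Pseudocode

Lag-BOSS keeps the moves and the parent selection of TS-BOSS. It changes the objective to the *lag count*
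$$\ell(\pi)=\sum_{v\in V}|L^\pi(v)|,$$
computed from the selected parents.

> **Algorithm 1: Lag-BOSS**
>
> **Input:** time series data, maximum lag $\tau$, any permutation $\pi$ of $V$.
>
> 1. Unroll the data into windows of length $\tau+1$.
> 2. While some insertion lowers $\ell(\pi)$, apply one such insertion.
> 3. Return the graph of the parents selected under $\pi$.

Any rule for choosing among improving insertions is allowed. Since $0\le\ell\le m^2\tau$, there are at most $m^2\tau$ moves. Trying all positions for one variable takes at most $2m$ parent selections, so a run takes $O(m^4\tau)$ of them.

## 5 Theoretical Results

We first state what is needed from the data. A contemporaneous edge is *covered* if the parents of its head are exactly its tail and the parents of its tail.

**Assumption 2 (Correct local decisions).** For all $v$ and $S$:

1. Parent selection among $S\cup Z$ returns $\mathrm{Pa}(v\mid S)$.
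2. The score is decomposable and unchanged by reversing a covered edge. If $v$ has parent set $C$ with $\mathrm{Pa}(v\mid S)\subseteq C\subseteq S\cup Z$, then deleting an element of $C\setminus \mathrm{Pa}(v\mid S)$ strictly raises the score.

Under Assumption 1, this holds in the large sample limit for grow–shrink selection with a decomposable, score-equivalent and locally consistent score (Chickering, 2002; Lam et al., 2022). Theorem 8 establishes it for one finite trajectory.

Our main result holds for every $\mathcal G$.

**Theorem 3 (Local optima of the lag count).** *Suppose that no insertion applied to $\pi$ shrinks the set of lagged edges to a proper subset, as is the case at every local minimum of $\ell$. If $\mathrm{Pa}^\pi(x)\neq \mathrm{Pa}(x)$, then there are a redundant variable $s$ and a contemporaneous edge $u\to v$ of $\mathcal G^\pi$ with*
$$L(x)\subseteq L^\pi(x)\subseteq L^\pi(u)=L^\pi(v)=L(s).$$

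All proofs are in Appendix A. The idea is to follow a chain of variables that were placed too late, each of which can be moved earlier without creating a lagged edge. If none of these moves removes a lagged edge, the chain leads to an earlier error or to a redundant variable.

The theorem also certifies the output. List the contemporaneous edges of $\mathcal G^\pi$ whose endpoints have the same lagged parents. If $L^\pi(x)$ is contained in none of these common sets, then $x$ has exactly its true parents.

**Corollary 4 (Global convergence).** *Let Assumption 2(1) hold. If no variable is redundant, then Lag-BOSS returns $\mathcal G$ from every initial permutation, after at most $m^2\tau$ moves.*

**Proposition 5 (Autocorrelation makes redundancy rare).** *Let all variables be autocorrelated.*

1. *If $s$ is redundant, then some $w\ne s$ has both $w^-\to s$ and $s^-\to w$. Moreover, some contemporaneous child $c$ of $s$ has $c^-\to s$.*
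2. *Fix any contemporaneous DAG with $E$ edges. Include each edge $v^-\to w$ with $v\neq w$ independently with probability $q\le 1/2$, and let the higher lags be arbitrary. Then a redundant variable exists with probability $O(E/m^2)$, uniformly in $q$.*

Part 1 covers all autocorrelated systems with an acyclic summary graph. It also covers systems with arbitrary feedback, as long as no two variables drive each other at lag one.

Next we show that the condition cannot be weakened. A *sparsity objective* is a function of $\mathcal G^\pi$ that depends only on the contemporaneous skeleton and on the number of children of each lagged variable, and is non-decreasing in each of these arguments. Examples are the lag count, the total number of edges and their nonnegative combinations.

**Theorem 6 (Union-freeness is the exact condition).** *Fix the lagged edges. Suppose that every $L(s)$ is nonempty and disjoint from some other $L(y)$. The following are equivalent.*

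- *(a) The lag structure is union-free.*
- *(b) For every contemporaneous DAG and every start, insertion search minimizing $\ell$ ends at $\mathcal G$.*
- *(c) Some sparsity objective has the property in (b).*

If the sets $L(v)$ are pairwise distinct, $\mathcal G$ has no covered edge and is identifiable. A failure in Theorem 6 is then a failure of the search alone.

The original algorithm is correct under a stronger condition.

**Theorem 7 (TS-BOSS without its second phase).** *Let Assumption 2 hold. Suppose that every $u$ with $\mathrm{pa}(u)\ne\emptyset$ has a lagged parent whose children in $\mathcal G$ are all descendants of $u$. Then the first phase of TS-BOSS returns $\mathcal G$ from every initial permutation.*

This covers any contemporaneous DAG over autocorrelated variables whose lag-one cross effects run from contemporaneous ancestors to their descendants. Effects at higher lags are unrestricted.

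Finally, consider one trajectory of
$$\mathbf X_t=\sum_{k=0}^{\tau}A_k\mathbf X_{t-k}+\boldsymbol\eta_t,\qquad t=1,\dots,T. \tag{1}$$
The noises are i.i.d. $N(0,D)$ with $D$ diagonal and positive definite. The initial values are square integrable and independent of the noises. Let $W_t=(\mathbf X_t,\dots,\mathbf X_{t-\tau})\in\mathbb R^p$, where $p=m(\tau+1)$.

We use the local score $-T\log \mathrm{RSS}(v\mid C)-\lambda|C|$, where RSS is the residual sum of squares. This is BIC with an adjustable penalty. Parents are selected by starting from $S\cup Z$ and deleting variables while the score rises.

The population regression of $v$ on $S\cup Z$ has coefficients $\beta^{v,S}_w$ and residual variance $\sigma^2_{v,S}$ that depend only on the $A_k$ and $D$. With $\|\cdot\|$ the operator norm on matrices, put
$$\kappa=\frac{\min_i D_{ii}}{\big(\|I-A_0\|+\sum_{k\ge1}\|A_k\|\big)^2},\qquad \Gamma=\max_{1\le t\le T}\mathbb E\|W_t\|^2 .$$
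Let $\gamma\in(0,1]$ satisfy $\sqrt\kappa\,|\beta^{v,S}_w|\ge\gamma\,\sigma_{v,S}$ whenever $w\in \mathrm{Pa}(v\mid S)$. Such a $\gamma$ exists under Assumption 1.

**Theorem 8 (A single trajectory).** *There is an absolute constant $c$ with the following property. Let $\delta\in(0,1)$ and $\Lambda=1+\log\big(T\Gamma/(\kappa\delta)\big)$. If*
$$c\,p\Lambda\;\le\;\lambda\;\le\;\frac{\gamma^2T}{c(\tau+1)},$$
*then Assumption 2 holds with probability at least $1-\delta$. On that event, Theorem 3 applies to the output of Lag-BOSS, and so do Corollary 4 and, for TS-BOSS, Theorem 7.*

A trajectory length of order $m(\tau+1)^2\Lambda/\gamma^2$ therefore suffices. If the companion matrix has spectral radius at most one, then $\Gamma$ grows polynomially in $T$ and $\Lambda$ grows logarithmically. The bound involves no mixing time and remains finite at unit roots.

## 6 Two Examples

### 6.1 Why the Objective Matters

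**Proposition 9 (Four edges can trap TS-BOSS).** *For every $r\ge9$ there is a graph on $2r$ autocorrelated variables, with four cross-lagged edges and a union-free lag structure, and a permutation $\pi$ such that:*

1. *$\mathcal G^\pi$ has $2r-3$ reversed edges and at least $r(r-1)/2$ false lagged edges.*
2. *Every insertion gives a Markov equivalent graph or a graph with more edges.*

By the consistency of BIC (Haughton, 1988), $\pi$ is a local optimum of TS-BOSS in the large sample limit for faithful i.i.d. Gaussian windows. Without the four edges Theorem 7 applies, and with them Corollary 4 still does.

### 6.2 Changing Mechanisms

The proof of Theorem 3 uses no property of $Z$ except that its elements have no parents in $\mathcal G$. Suppose that a static DAG is observed in a baseline regime and in $k$ further regimes. Let $Z$ index the latter, and let $L(v)$ be the unknown set of regimes that change the mechanism of $v$.

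Assume that the law of $v$ given $S$ in regime $z$ differs from the baseline exactly when $z\in L(v\mid S)$. This is an interventional Markov and faithfulness condition (see Yang et al., 2018; Squires et al., 2020). Then $\ell(\pi)$ counts the mechanism changes implied by $\pi$.

**Corollary 10.** *Let each regime change each mechanism independently with probability $1/2$, and let $k\ge\log_{4/3}(m^2/\delta)$. With probability at least $1-\delta$, insertion search on $\ell$ reaches a topological order from every start in at most $mk$ moves.*

## 7 Conclusion and Outlook

We have described where greedy order search on a time series can stop. With the lag count as objective, only redundant variables can cause errors, and autocorrelation rules these out in broad classes of models. No second phase is then needed, and in the linear Gaussian case one trajectory is enough.

The statistical guarantee has two limitations. It needs more observations than window variables, and its margin $\gamma$ is a minimum over all predecessor sets, which can be exponentially small in $m$ along long causal chains. Whether insertion search can be guaranteed under margins on short paths alone remains open. We have also not compared the two objectives experimentally.

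## Appendix A. Proofs

### A.1 Parents under an arbitrary permutation

The *family* of $w\in V$ is $\mathrm{fa}(w)=\mathrm{pa}(w)+w$, and $\mathrm{fa}(U)=\bigcup_{w\in U}\mathrm{fa}(w)$. Let $M(S)$ be the undirected graph on $\mathrm{An}(S)$ obtained by making $\mathrm{fa}(w)$ a clique for each $w\in \mathrm{An}(S)$. For $v\notin S$ define

- $K(v\mid S)$, the connected component of $v$ in $M(S+v)$ after deleting $S$;
- $R(v\mid S)=\{w\in \mathrm{An}(S+v):\mathrm{fa}(w)\cap K(v\mid S)\ne\emptyset\}$.

Note that $v\in K(v\mid S)\subseteq R(v\mid S)$.

**Lemma 11.** *With $R=R(v\mid S)$, we have $\mathrm{Pa}(v\mid S)=L(R)\cup\big(S\cap \mathrm{fa}(R)\big)$. In particular, $L(v\mid S)=L(R)$.*

*Proof.* Two vertices are d-connected given a set if and only if a path avoiding that set joins them in the moral graph of the ancestors of all the vertices involved (Lauritzen et al., 1990). For $v$ and $w\in S\cup Z$, given the rest of $S\cup Z$, this ancestral set is $\mathrm{An}(S+v)\cup Z$. Such a path exists exactly when $w$ is adjacent to a vertex of $K(v\mid S)$. This means that $w\in \mathrm{fa}(x)\cup L(x)$ for some $x\in \mathrm{An}(S+v)$ whose family meets $K(v\mid S)$. ∎

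Call $v$ *settled at* $S$ if $v\notin \mathrm{An}(S)$ and $\mathrm{pa}(v)\subseteq S$. If $v\notin \mathrm{An}(S)$, then $v$ has no child in $\mathrm{An}(S+v)$, so the only family of $M(S+v)$ containing $v$ is its own. Hence a settled $v$ has $K(v\mid S)=R(v\mid S)=\{v\}$ and $\mathrm{Pa}(v\mid S)=\mathrm{Pa}(v)$. Conversely, $v$ is settled if $v\notin\mathrm{An}(S)$ and $K(v\mid S)=\{v\}$.

**Lemma 12.** *Let $x\notin S$ and $a\in \mathrm{An}(S+x)\setminus(S+x)$.*

- *(a) $R(x\mid S+a)\subseteq R(x\mid S)$.*
- *(b) If $a\notin K(x\mid S)$, then $a\in \mathrm{An}(S)$, $\mathrm{Pa}(a\mid S+x)=\mathrm{Pa}(a\mid S)$ and $\mathrm{Pa}(x\mid S+a)=\mathrm{Pa}(x\mid S)$.*
- *(c) If $a\in K(x\mid S)$, then $R(a\mid S)$ and $R(a\mid S+x)$ are contained in $R(x\mid S)$.*
- *(d) Let $a\in K(x\mid S)$ and $x\notin \mathrm{An}(S)$. If $S'$ is disjoint from $K(x\mid S)\setminus\{x\}$ and $S+x\subseteq \mathrm{An}(S')$, then $R(x\mid S)\subseteq R(a\mid S')$.*

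*Proof.* Write $M=M(S+x)$ and $K=K(x\mid S)$. Since $a\in \mathrm{An}(S+x)$, we have $M(S+x+a)=M$, and $M(S+a)$ is a subgraph of $M$.

(a) Both sides use the graph $M$, and deleting $a$ can only shrink the component of $x$.

(b) Let $K'\ne K$ be the component of $a$ in $M-S$. No family of $M$ meets both $K$ and $K'$. So deleting $a$ leaves $K$ unchanged, and no family meeting $K$ contains $a$. Lemma 11 gives the claim for $x$.

Every $w\in \mathrm{An}(S+x)\setminus \mathrm{An}(S)$ has a directed path to $x$ that avoids $S$, so $w\in K$. All families meeting $K'$ therefore belong to vertices of $\mathrm{An}(S)$, and none contains $x$. It follows that $a\in \mathrm{An}(S)$, that $K(a\mid S)=K(a\mid S+x)=K'$, and that $R(a\mid S)=R(a\mid S+x)$. Lemma 11 gives the claim for $a$.

(c) The sets $K(a\mid S)$ and $K(a\mid S+x)$ are connected in $M-S$ and contain $a$, so they lie in $K$. The corresponding ancestral sets lie in $\mathrm{An}(S+x)$.

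(d) The only family of $M$ containing $x$ is $\mathrm{fa}(x)$, so the neighbours of $x$ form a clique. Hence $H=K\setminus\{x\}$ is connected in $M$. It contains $a$, so it also contains a neighbour of $x$. Thus every family meeting $K$ meets $H$. Now $M$ is a subgraph of $M(S'+a)$ and $H$ avoids $S'$, so $H\subseteq K(a\mid S')$. The claim follows. ∎

### A.2 Proof of Theorem 3 (Local optima of the lag count)

Call a subset of $Z$ *dominated* if it is contained in a set of the form $L^\pi(u')=L^\pi(v')=L(s)$, with $s$ redundant and $u'\to v'$ a contemporaneous edge of $\mathcal G^\pi$. Call a variable *unsettled* if it is not settled at its set of predecessors. A variable with wrong parents is unsettled. It therefore suffices to show that $L^\pi(u)$ is dominated for every unsettled $u$.

We use induction on the position of $u$. Put $S=\mathrm{Pre}(u)$.

**Step 1: $L(a\mid S)$ is dominated for every $a\in \mathrm{An}(S)\setminus S$.** Write $S=S_0+x$, where $x$ is the last element of $S$ in $\pi$.

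If $a\in K(x\mid S_0)$, then $x$ is unsettled and $L(a\mid S)\subseteq L^\pi(x)$ by Lemma 12(c). The induction hypothesis then applies. Otherwise Lemma 12(b) gives $a\in \mathrm{An}(S_0)$ and $L(a\mid S)=L(a\mid S_0)$, and we repeat the argument with $S_0$. The first case must eventually occur, because $\mathrm{An}(\emptyset)=\emptyset$.

Step 1 proves the claim when $u\in \mathrm{An}(S)$. From now on let $u\notin \mathrm{An}(S)$.

**Step 2: a chain of late variables.** Put $v_0=u$. As long as $v_{i-1}\notin \mathrm{An}(S)$ and $K(v_{i-1}\mid S)\ne\{v_{i-1}\}$, let $v_i$ be the element of $K(v_{i-1}\mid S)\setminus\{v_{i-1}\}$ that comes first in $\pi$.

Each $v_i$ lies in $\mathrm{An}(S)$ or is a proper ancestor of $v_{i-1}$. So the chain stops at some $v_k$, and $k\ge1$ because $u$ is unsettled. All of $v_1,\dots,v_k$ lie in $\mathrm{An}(S+u)\setminus(S+u)$, and hence come after $u$.

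Fix $1\le i\le k$. The set $\mathrm{Pre}(v_i)$ contains $S+u$, so its ancestors include $S+v_{i-1}$. By the choice of $v_i$, it is disjoint from $K(v_{i-1}\mid S)\setminus\{v_{i-1}\}$. Lemma 12(c) and (d), with $x=v_{i-1}$ and $a=v_i$, give
$$L(v_i\mid S)\subseteq L(v_{i-1}\mid S)\subseteq L^\pi(v_i). \tag{2}$$
For $i=1$, part (d) also gives $u\in R(v_1\mid \mathrm{Pre}(v_1))$. By Lemma 11, $u\to v_1$ is an edge of $\mathcal G^\pi$.

**Step 3: inserting $v_i$ directly before $u$.** This insertion replaces $L^\pi(v_i)$ by $L(v_i\mid S)$, which is a subset by (2). Each variable $x$ that $v_i$ passes has $v_i\in \mathrm{An}(\mathrm{Pre}(x)+x)$, so it gains no lagged parent by Lemma 12(a). All other variables keep their predecessors.

The insertion thus creates no lagged edge. By hypothesis it then removes none. So (2) holds with equality, and $L(u\mid S+v_i)=L(u\mid S)$. Applying this for $i=1,\dots,k$ gives
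$$L^\pi(v_1)=L^\pi(u)=L(v_k\mid S)=L(u\mid S+v_k). \tag{3}$$

**Step 4: the end of the chain.** If $v_k\in \mathrm{An}(S)$, then $L^\pi(u)$ is dominated by (3) and Step 1.

Otherwise $s=v_k$ is settled at $S$, so $L(s\mid S)=L(s)$. Put $U=R(u\mid S+s)$. By (3) and Lemma 11, $L(U)=L(s)$. Since $\mathrm{fa}(s)\subseteq S+s$, we have $s\notin U$.

The variable $s$ is a proper ancestor of $u$ and has no descendant in $S$. On a directed path from $s$ to $u$, all vertices after $s$ therefore lie in $K(u\mid S+s)\subseteq U$. So $U$ contains a child of $s$, and $s$ is redundant. By (3) and the edge $u\to v_1$, the set $L^\pi(u)$ is dominated. ∎

### A.3 Proofs of Corollary 4, Proposition 5 and Corollary 10

**Corollary 4.** The search stops at a local minimum of $\ell$ after at most $m^2\tau$ moves. By Theorem 3, every variable then has its true parents. ∎

**Proposition 5.** Let $L(s)=L(U)$ as in Definition 2. Every $w\in U$ has $w^-\in L(w)\subseteq L(s)$. This applies to the child $c\in U$. It also applies to a $w\in U$ with $s^-\in L(w)$, which exists because $s^-\in L(s)$. This proves part 1.

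For part 2, fix a contemporaneous edge $s\to c$ and a variable $w\ne s$. The edges $c^-\to s$, $w^-\to s$ and $s^-\to w$ are all present with probability $q^2$ if $w=c$, and $q^3$ otherwise. The inclusion $L(c)\subseteq L(s)$ also requires that no $j\notin\{s,c,w\}$ has $j^-\in L(c)\setminus L(s)$. This event depends on different edges and has probability at most $(1-q(1-q))^{m-3}$. A union bound gives
$$E\,(q^2+mq^3)\,e^{-q(m-3)/2}=O(E/m^2),$$
since $(x^2+x^3)e^{-x/4}$ is bounded for $x=mq\ge0$. ∎

**Corollary 10.** A redundant variable requires an edge $s\to c$ with $L(c)\subseteq L(s)$. For each of the fewer than $m^2$ edges, this has probability $(3/4)^k\le\delta/m^2$. Now apply Theorem 3 and $\ell\le mk$. ∎

### A.4 Proof of Theorem 6 (Union-freeness is the exact condition)

Theorem 3 gives (a)⇒(b), and (b)⇒(c) is immediate. Suppose that (a) fails, with $L(s)=L(U)$ and $U=\{w_1,\dots,w_r\}$. Choose $y$ with $L(y)\cap L(s)=\emptyset$. Since $L(y)\neq\emptyset$, we have $y\notin U+s$.

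Take the contemporaneous edges $s\to w_i$ and $w_i\to y$ for all $i$, and $w_i\to w_j$ for $i<j$. The remaining variables have no contemporaneous edges. They are always settled and affect no other variable, so we ignore them. Let
$$\pi=(w_r,\dots,w_1,y,s).$$

Here $y$ is settled. For $x\in U+s$ we have $s\in R(x\mid \mathrm{Pre}(x))\subseteq U+s$, so $L^\pi(x)=L(s)$ and $y$ is not a parent of $x$. Thus $\mathcal G^\pi\ne\mathcal G$ has the true contemporaneous skeleton, and each $z\notin L(s)$ has only its true children. No permutation can reduce either.

Each $z\in L(s)$ has $r+1$ children in $U+s+y$. After any insertion $s$ remains a child of $z$. We find $r$ further children in each of the three possible cases.

- *The variable $s$ still follows all of $U$.* Then $s\in K(w_i\mid\mathrm{Pre}(w_i))$, so $z\to w_i$ for all $i$.
- *The variable $s$ was moved.* Then $w_r$ is still first in $U$ and $w_1$ is still last. So $U\subseteq \mathrm{An}(\mathrm{Pre}(w_i)+w_i)$ and $w_1\in K(w_i\mid \mathrm{Pre}(w_i))$. Every $\mathrm{fa}(w_j)$ contains $w_1$, so $U\subseteq R(w_i\mid \mathrm{Pre}(w_i))$. Since $z\in L(U)$, again $z\to w_i$ for all $i$.
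- *Some $w_i$ was moved behind $s$.* The other $r-1$ elements of $U$ still precede $s$ and remain children of $z$. The path $y\leftarrow w_i\leftarrow s$ now avoids $\mathrm{Pre}(y)$, so $z\to y$.

Hence $\pi$ is a local minimum of every sparsity objective, and (c) fails. ∎

### A.5 Proof of Theorem 7 (TS-BOSS without its second phase)

The search terminates because there are finitely many permutations. It suffices to find an improving insertion for each $\pi$ that is not topological.

Let $a$ be the first variable with $a\in \mathrm{An}(\mathrm{Pre}(a))$, and let $u$ be the first descendant of $a$ in $\pi$. We insert $a$ directly before $u$ and analyse this as a sequence of adjacent swaps. When $a$ passes $x$, put $S=\mathrm{Pre}(x)$. Then $a\in \mathrm{An}(S+x)$ because $u\in S+x$, and $x\notin \mathrm{An}(S)$ by the choice of $a$.

If $a\notin K(x\mid S)$, the swap leaves the graph unchanged by Lemma 12(b).

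If $a\in K(x\mid S)$, then Lemma 12(c) and (d), with $S'=S+x$, give $R(a\mid S+x)=R(x\mid S)$. By Lemma 11,
$$\mathrm{Pa}(a\mid S+x)=\mathrm{Pa}(x\mid S)+x,$$
so $x\to a$ is covered. Reversing it preserves the score. It gives $a$ the parents $\mathrm{Pa}(x\mid S)$ and gives $x$ the parents $\mathrm{Pa}(x\mid S)+a$. By Lemma 12(c) and (a), these sets contain $\mathrm{Pa}(a\mid S)$ and $\mathrm{Pa}(x\mid S+a)$ respectively. The graph after the swap is obtained by deleting the surplus parents, and each deletion raises the score by Assumption 2(2).

No swap therefore lowers the score. At the last swap $x=u$ and $a\notin \mathrm{An}(S)$, so the second case applies by Lemma 12(b). Since $u$ has a proper ancestor, it has a lagged parent $z$ as in the theorem, and $z\in \mathrm{Pa}(u\mid S)$. Since $u\notin \mathrm{An}(S+a)$, the set $R(a\mid S)$ contains no descendant of $u$, and so $z\notin \mathrm{Pa}(a\mid S)$. The edge $z\to a$ is deleted, and the score rises strictly. ∎

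### A.6 Proof of Theorem 8 (A single trajectory)

Let $\mathbf W$ be the $T\times p$ matrix with rows $W_t$. Let $\mathcal F_t$ be generated by the initial values and the noises up to time $t$. Put
$$N=\lfloor T/(\tau+1)\rfloor,\qquad \mu=\kappa N/32,\qquad \rho=4T\Gamma/\delta .$$
The hypothesis gives $N\ge T/(2(\tau+1))\ge c^2p\Lambda/2$. Since $\Gamma\ge\kappa$, the quantities $\log(1/\delta)$, $\log(1+\rho/\mu)$ and $\log(1+2\sqrt{\rho/\mu})$ are at most an absolute constant times $\Lambda$. We exclude four events, each of probability at most $\delta/4$ when $c$ is large.

**Step 1: the design matrix.** This is a small-ball argument in the manner of Simchowitz et al. (2018). By Markov's inequality, we may assume $\|\mathbf W\|^2\le\rho$.

By (1), the vector $(\boldsymbol\eta_t,\dots,\boldsymbol\eta_{t-\tau})$ equals $JW_t$ plus an $\mathcal F_{t-\tau-1}$-measurable term. Here $J$ is an invertible block triangular matrix with $\|J\|\le\|I-A_0\|+\sum_{k\ge1}\|A_k\|$. Given $\mathcal F_{t-\tau-1}$, the vector $W_t$ is therefore Gaussian with covariance at least $\kappa I$.

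For a unit vector $\theta$, it follows that $|\theta^\top W_t|\ge\sqrt\kappa/2$ with conditional probability at least $0.6$. Apply this at the $N$ times $\tau+1,2(\tau+1),\dots$. By the Azuma–Hoeffding inequality, the event occurs at least $N/2$ times except with probability $e^{-N/50}$. In that case $\|\mathbf W\theta\|\ge2\sqrt\mu$.

Take a union bound over a $\sqrt{\mu/\rho}$-net of the unit sphere with at most $(1+2\sqrt{\rho/\mu})^p$ points. Outside a second event, $\|\mathbf W\theta\|\ge 2\sqrt\mu-\sqrt\mu$ for every unit vector $\theta$. That is,
$$\mathbf W^\top \mathbf W\succeq\mu I. \tag{4}$$

**Step 2: the residuals.** Fix $v$ and $S$, and put $F=S\cup Z$. Given $\mathcal F_{t-1}$, the vector $\mathbf X_t$ is Gaussian, with a fixed covariance and a mean linear in the lagged variables. Hence
$$X^v_t=\sum_{w\in F}\beta_w^{v,S}W_t^w+\sigma_{v,S}\,\varepsilon_t,$$
where $\varepsilon_t$ is a standard normal function of $\boldsymbol\eta_t$ that is independent of $(\mathcal F_{t-1},\mathbf X_t^S)$. The coefficients do not depend on the law of the lagged variables. Taking these to be independent Gaussians gives a model Markov to $\mathcal G$, so $\beta^{v,S}_w=0$ for $w\notin \mathrm{Pa}(v\mid S)$.

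The variable $\|\varepsilon\|^2$ is $\chi^2_T$, so it lies in $[T/2,2T]$ except with probability $2e^{-T/16}$. There are at most $m2^m$ pairs $(v,S)$. Outside a third event, this bound holds for all of them.

Theorem 1 of Abbasi-Yadkori et al. (2011) states the following. For predictable vectors $x_t$ and adapted, conditionally 1-sub-Gaussian $\varepsilon_t$, put $\xi=\sum_t x_t\varepsilon_t$ and $Q=\sum_t x_tx_t^\top$. Then, with probability at least $1-\delta'$,
$$\xi^\top(\mu I+Q)^{-1}\xi\le\log\det(I+Q/\mu)+2\log(1/\delta').$$
Apply it to $x_t=W_t^F$, with $\mathbf X^S_t$ adjoined to $\mathcal F_{t-1}$ and with $\delta'=\delta/(4m2^m)$. The determinant is at most $(1+\rho/\mu)^p$, and (4) gives $Q^{-1}\preceq2(\mu I+Q)^{-1}$. Let $\Pi_F$ be the projection onto the span of the columns of $\mathbf W$ in $F$. Outside a fourth event, all pairs $(v,S)$ satisfy
$$\|\Pi_F\varepsilon\|^2=\xi^\top Q^{-1}\xi\le\Delta:=c_0\,p\Lambda,$$
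where $c_0$ is an absolute constant.

**Step 3: the decisions.** Put $g=\gamma^2N/32$. For large $c$, the hypothesis gives $4\Delta<\lambda<g/8$. Also $g\le T/32$, so $\Delta\le T/4$. Write $r(C)=\mathrm{RSS}(v\mid C)/\sigma_{v,S}^2$. Whenever $\mathrm{Pa}(v\mid S)\subseteq C\subseteq F$,
$$\|\varepsilon\|^2-\Delta\le r(C)\le\|\varepsilon\|^2. \tag{5}$$

Consider deleting $w$ from such a set $C$. If $w\notin \mathrm{Pa}(v\mid S)$, then (5) applies to both sets, and
$$T\log\frac{r(C\setminus\{w\})}{r(C)}\le\frac{T\Delta}{T/2-\Delta}\le4\Delta<\lambda .$$
The deletion raises the score.

If $w\in \mathrm{Pa}(v\mid S)$, then by (4) column $w$ is at distance at least $\sqrt\mu$ from the span of the other columns in $F$. Moreover $|\beta^{v,S}_w|\sqrt\mu/\sigma_{v,S}\ge\sqrt g$. Projecting the response onto the part of column $w$ orthogonal to the other columns gives
$$r(F\setminus\{w\})-r(F)\ge(\sqrt g-\sqrt\Delta)^2 .$$
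Now use $r(C\setminus\{w\})\ge r(F\setminus\{w\})$, (5) and $g\ge16\Delta$. They give
$$r(C\setminus\{w\})-r(C)\ge g-2\sqrt{g\Delta}\ge g/2 .$$
Since $r(C)\le2T$,
$$T\log\frac{r(C\setminus\{w\})}{r(C)}\ge T\log\Big(1+\frac g{4T}\Big)\ge \frac g8>\lambda .$$
The deletion lowers the score. Deletion starting from $F$ therefore stops exactly at $\mathrm{Pa}(v\mid S)$.

Finally, $\mathrm{RSS}(x\mid C)\,\mathrm{RSS}(a\mid C+x)$ is the ratio of the Gram determinants of $C+x+a$ and $C$. It is symmetric in $x$ and $a$, so reversing a covered edge preserves the score. ∎

### A.7 Proof of Proposition 9 (Four edges can trap TS-BOSS)

Take variables $1,\dots,r$ and $y_1,\dots,y_r$, with contemporaneous edges $i\to i+1$, $i\to i+2$ and $i\to y_i$. The lagged edges are $v^-\to v$ for all $v$, together with edges into variable $2$ from $1^-$, $(r-2)^-$, $(r-1)^-$ and $r^-$. Only $L(2)$ contains $2^-$, and the other sets are distinct singletons, so the structure is union-free. Let
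$$\pi=(r,y_r,r-1,y_{r-1},\dots,1,y_1),$$
and write $[j]=\{1,\dots,\min(j,r)\}$.

Under $\pi$, each $y_i$ is settled, $K(i\mid \mathrm{Pre}(i))=[i]$ and $R(i\mid \mathrm{Pre}(i))=[i+2]$. So $\mathcal G^\pi$ has the true contemporaneous skeleton, with all $2r-3$ edges within $[r]$ reversed. It contains $j^-\to i$ for all $j<i$, of which only one is true, and it contains the false edge $2^-\to1$. This proves part 1.

No insertion can remove a true adjacency. For part 2 we distinguish three kinds of insertion.

**Some $y_i$ is moved.** If it stays behind $i$, the graph is unchanged. Otherwise it gains the parent $i^-$. Adding a childless variable to $S$ never shrinks $R(v\mid S)$, so no lagged edge is lost.

**Some $i$ is moved later.** It passes $y_i$. By Lemma 12(c), $y_i$ gains all of $L^\pi(i)$, while $i$ keeps at least $i^-$. By Lemma 12(a), no other variable that $i$ passes loses a lagged parent. So the number of lagged edges rises.

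**Some $i$ is moved earlier.** If it passes no element of $[r]$, the graph is unchanged. Otherwise let $j>i$ be the largest one that it passes.

Each $k$ with $i<k\le j$ now has component $[k]\setminus\{i\}$ and has $i$ as a parent. Its set $R$ is unchanged, except that it loses the element $1$ when $i=1$. Since $L(1)\subseteq L(2)$, it keeps its lagged parents. The new set $R$ of $i$ is $[j+2]$ if $j<r$, and $[i]$ if $j=r$. There are three subcases.

- If $i\ge r-2$, the variables $r-2,r-1,r$ are merely reordered. They form a clique, each has the lagged parents $L([r])$, and they have no further parents. The new graph is Markov equivalent to $\mathcal G^\pi$.
- If $i\le r-3$ and $j<r$, then $i$ loses no lagged parent and gains the false neighbour $\min(j+2,r)$.
- If $i\le r-3$ and $j=r$, then $i$ gains $r-i-2$ false neighbours and loses the lagged parents $L([i+2])\setminus L([i])$. The table shows that the gain always exceeds the loss.

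| $i$ | $r-3$ | $r-4$ | $2,\dots,r-5$ | $1$ |
|---|---|---|---|---|
| Edges gained | $1$ | $2$ | at least $3$ | $r-3\ge6$ |
| Edges lost | $0$ | $1$ | $2$ | $5$ |

This proves part 2. ∎
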